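# GLOBAL SOLUTION OF TWO-STAGE STOCHASTIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS AND NOISY TENDERS VIA CHANGE OF MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs with complementarity constraints in which the first stage decision reaches the equilibrium through a linear tender with additive noise, and the cost is convex in the decision when the tender is held fixed. The noise is Gaussian or satisfies a relative entropy bound, and second stage problems are assumed to be solved globally. Under moment bounds, we prove that restarted stochastic approximation finds a *global* $\epsilon$-minimizer of the nonconvex first stage problem. The number of restarts is exponential in a signal-to-noise ratio, but does not otherwise depend on the dimensions. When the cost splits into a strongly convex first stage term and a function of the tender, a normalized gradient variance $d$ takes the place of the dimension, and the stationary set has box dimension at most $d$. If moreover the noise is Gaussian, then for every $\delta>0$ a global $\epsilon$-minimizer is obtained from $O(\epsilon^{-2}\log(1/\epsilon))$ stochastic values and gradients, all sampled at one first stage point, and $O(\epsilon^{-d/2-\delta})$ convex programs. This covers bounded recourse without monotonicity, constraint qualifications, or continuity. Black-box lower bounds show that the general exponents have the right order and that, for $d>1$, the exponent $d/2$ cannot be lowered by more than $1/2$.

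**Key words.** stochastic mathematical program with complementarity constraints, global optimization, stochastic approximation, relative entropy, stationary points, oracle complexity

**AMS subject classifications.** 90C15, 90C26, 90C33, 90C60

## 1. Introduction

The subject of this paper is the two-stage stochastic mathematical program with complementarity constraints (SMPCC)

$$
\min_{x\in X}\ \vartheta(x):=\mathbb E\big[v(x,\,T(\eta)x+\zeta,\,\eta)\big], \tag{1.1}
$$

where $v(x,z,\eta)$ is the optimal value of the second stage problem

$$
\begin{aligned}
\min_y\ & f(x,y,z,\eta)\\
\text{s.t. }& g(x,y,z,\eta)\le0,\quad h(x,y,z,\eta)=0,\\
&0\le G(x,y,z,\eta)\perp H(x,y,z,\eta)\ge0 .
\end{aligned}\tag{1.2}
$$

The set $X\subset\mathbb R^n$ is compact and convex with diameter $D>0$. The random vectors $\zeta\in\mathbb R^q$ and $\eta$ are independent, and the matrix $T=T(\eta)$ is scaled so that $\|T\|\le1$. The data are continuously differentiable, and $v$ is assumed to be finite and Borel measurable. We call $z=Tx+\zeta$ the *tender*. In a Stackelberg market, for example, it is the residual demand left to the followers.

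Two structural hypotheses are used throughout. The first is that $v(\cdot,z,\eta)$ is convex when the tender is held fixed. The dependence on $z$, which carries the equilibrium, may be nonconvex and even discontinuous. The second is that a translation of $\zeta$ changes its law by a controlled amount of relative entropy, as it does for Gaussian noise.

Stochastic programs with equilibrium constraints go back to Patriksson and Wynter [15], and Shapiro and Xu [21] analyzed their sample average approximation (SAA). Liu, Xu, and Lin [9], whose paper is our starting point, admitted multiple equilibria. They combined SAA with the nonlinear programming (NLP) regularization of Scholtes [20] and ended with two convergence theorems. Global solutions of the sampled NLP converge to global solutions [9, Theorem 6.1], and its stationary points converge to points satisfying a relaxed first order condition [9, Theorem 6.2]. The first theorem presupposes the global solution of a large nonconvex program. The second describes what an NLP solver delivers, but says nothing about its cost relative to the optimum.

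Later work has left this gap open. For strongly monotone equilibria, Cui, Shanbhag, and Yousefian [5] bound the complexity of finding a global solution when $\vartheta$ is convex, and of finding an approximately stationary point otherwise. Problem (1.1) can also be read as a problem with a decision-dependent distribution. There, efficient methods are known when the dependence is weak enough to give a contraction [16], [6] or a convex objective [11]. Just beyond the contraction threshold, measured in Wasserstein distance, computing a stable point is PPAD-hard [2]. The global guarantees of [7] involve a zooming dimension that may be as large as $n$. For general nonconvex objectives, the bounds for Langevin dynamics in [18] are exponential in $n$ in the worst case, and the hitting times of stochastic gradient descent in [3] depend on the barriers of the particular landscape.

We ask whether the ability to solve single scenarios is enough to solve (1.1) globally, without a search over an $n$-dimensional set. Under the two hypotheses and suitable moment bounds, it is. Let $\sigma$ be the scale of the noise and let $L$ bound the root mean square of the stochastic gradients. Our results are as follows.

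(a) For $\epsilon\le LD$, one run of projected stochastic approximation, of the length used for convex problems, returns a global $\epsilon$-minimizer with probability at least $\frac14\exp(-23L^2D^4/(\sigma\epsilon)^2)$. If $v(\cdot,z,\eta)$ is strongly convex with modulus $\mu$, the probability is bounded below by a power of $\epsilon$ with exponent $22L^2/(\mu\sigma)^2$ (section 4).

(b) Let $v=c(x)+v_0(z,\eta)$ with $c$ strongly convex with modulus $\mu$, let $V$ bound the variance of the stochastic gradient of the recourse term, and put
$$d=V/(\mu\sigma)^2 .$$
Restarted dual averaging then approximates *every* stationary point, and the stationary set has box dimension at most $d$ (section 5).

(c) If in (b) the noise is Gaussian and the recourse has bounded fourth central moments, then $O(\epsilon^{-2}\log(1/\epsilon))$ oracle calls at one first stage point and $O(\epsilon^{-d/2-\delta})$ convex programs yield a global $\epsilon$-minimizer. The constants do not involve the dimensions (section 6).

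(d) The exponents in (a) are optimal up to absolute factors among black-box methods. In (c), when $d>1$, at least of the order of $\epsilon^{-(\lceil d\rceil-1)/2}$ queries to $c$ are needed (section 7).

The dependence on $\epsilon$ in (c) is the one obtained by Vavasis [23] for quadratic programs with $d$ negative eigenvalues. Here no low-dimensional subspace containing the nonconvexity is assumed to exist.

The main idea is to perturb the probability measure in the analysis only. We construct a law for the scenarios under which the algorithm behaves as it would on a convex problem with the desired solution, and we show that this law is close to the true one in relative entropy. The ingredients are classical: the change of measure inequality of large deviations theory, and the convex analyses in [12], [8], [24]. The principle that a short sample can encode a solution in any dimension also underlies the approximation schemes in [4]. We have not found the present combination, or bounds of the form (a)–(c), in the literature.

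The results have three limitations. Second stage problems must be solved globally, which is tractable for strongly monotone linear equilibria but hard in general. The noise condition excludes bounded support. Finally, $d$ may be large in a given model: it is proportional to $n$ for $n$ independent copies of one market. It is bounded independently of $n$ when, for instance, the noise is Gaussian and the recourse cost has a fixed range (Corollary 6.2).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_X$ for the projection onto $X$, and $\mathcal N_X$ for the normal cone. Logarithms are natural. A point $x\in X$ is *$\epsilon$-optimal* if $\vartheta(x)\le\min_X\vartheta+\epsilon$.

### 2.1. Relative entropy

Let $\mathrm{KL}(P'\|P)=\int\log(dP'/dP)\,dP'$. We use its convexity, the data processing inequality, and the chain rule. The chain rule says that the relative entropy of two joint laws is that of the first marginals plus the $P'$-expectation of that of the conditional laws. We also use

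$$
2|P'(A)-P(A)|^2\le \mathrm{KL}(P'\|P),\qquad
\int\big(\sqrt{dP'}-\sqrt{dP}\big)^2\le \mathrm{KL}(P'\|P)\le \mathrm{Var}_P\Big(\frac{dP'}{dP}\Big). \tag{2.1}
$$

All of these facts are in [17]. The next lemma is a standard consequence.

**Lemma 2.1.** *If $\mathrm{KL}(P'\|P)\le K$ and $P'(A)\ge\tau>0$, then $P(A)\ge(2e^K)^{-1/\tau}$.*

*Proof.* Apply data processing to the indicator of $A$. Since a two-point law has entropy at most $\log2$, we get $K\ge P'(A)\log(1/P(A))-\log2$. ∎

### 2.2. Selection from a list

We compare candidate solutions by medians of means; see [10].

**Lemma 2.2.** *Let $x^1,\dots,x^M\in X$. Suppose that for each $i$ we can draw independent copies of a random variable with mean $\vartheta(x^i)-\vartheta_0$ and variance at most $S^2$, where $\vartheta_0$ does not depend on $i$. Then $O((1+S^2/\epsilon^2)\log(2M))$ copies per point suffice to select, with probability at least $0.9$, a point whose value is within $\epsilon$ of $\min_i\vartheta(x^i)$. The copies for different points may be dependent.*

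*Proof.* By Chebyshev's inequality, a mean of $\lceil16S^2/\epsilon^2\rceil$ copies has error at most $\epsilon/2$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(2M))$ such means has error at most $\epsilon/2$ with probability at least $1-1/(10M)$. Take a union bound and select the smallest median. ∎

## 3. NLP regularization and stochastic gradients

The regularization used in [9] replaces the complementarity constraint in (1.2) by $G\ge0$, $H\ge0$, and $G_iH_i\le t$ for all $i$. Our results apply for any fixed $t\ge0$ at which their assumptions hold, and $t=0$ is the true problem. For $t>0$ the regularized objective $\hat\vartheta(\cdot,t)$ lies below $\vartheta$. An $\epsilon$-minimizer $\hat x$ of it therefore has true optimality gap at most $\epsilon+\vartheta(\hat x)-\hat\vartheta(\hat x,t)$, and this last difference is the regularization error studied in [9]. From now on we suppress $t$.

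### 3.1. The oracle

As in [16], we separate the two roles of the decision by setting

$$
\Theta(x,w):=\mathbb E[v(x,Tw+\zeta,\eta)],\qquad\text{so that}\quad \vartheta(x)=\Theta(x,x).
$$

*Assumption* 3.1. There are probability measures $P_w$ on a Euclidean space $\Omega$, Borel in $w\in X$ and with expectations $\mathbb E_w$, Borel maps $\tilde v,a,b$ on $X\times\Omega$, and constants $\mu\ge0$ and $L,S,\sigma>0$ such that the following hold for all $x,x',w,w'\in X$.

(a) Under $P_w$, $\tilde v(x,\omega)$ has mean $\Theta(x,w)$ and variance at most $S^2$.

(b) $\mathbb E_w\|a(x,\omega)\|^2\le L^2$ and
$$\Theta(x',w)\ge\Theta(x,w)+\mathbb E_w[a(x,\omega)]^T(x'-x)+\tfrac\mu2\|x'-x\|^2 .$$

(c) $\mathbb E_w\|b(x,\omega)\|^2\le L^2$, and $\Theta(x,\cdot)$ is differentiable at $w$ with gradient $\mathbb E_w[b(x,\omega)]$.

(d) $\mathrm{KL}(P_{w'}\|P_w)\le\|w'-w\|^2/(2\sigma^2)$.

An *oracle call* draws $\omega$ from one of the measures $P_w$ and evaluates $\tilde v,a,b$ at $(x,\omega)$. It is essential that these maps do not depend on $w$, which enters only through the law of $\omega$. By (b) and (c), $\Theta$ is $L$-Lipschitz in each argument on $X$, so (1.1) has a solution.

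### 3.2. Construction of the oracle

The convexity hypothesis of the introduction takes the following form: for some Borel map $a$ with $\|a\|\le L$,

$$
v(x',z,\eta)\ge v(x,z,\eta)+a(x,z,\eta)^T(x'-x)+\tfrac\mu2\|x'-x\|^2\qquad(x,x'\in X). \tag{3.1}
$$

Suppose that $x$ enters the constraints of (1.2) only through the tender, and that $f$ is convex in $x$ with modulus $\mu$ and $\|\nabla_xf\|\le L$. Then (3.1) holds in each of two cases.

1. The objective has the form $f=c(x)+f_0(y,z,\eta)$. Here the equilibria and $t$ are arbitrary.
2. We have $t=0$ and the equilibrium is unique. This covers a leader whose revenue is $x$ times a price determined by $y$ and $z$.

**Proposition 3.2.** *Let (3.1) hold. Then Assumption 3.1 is satisfied in each of the following cases.*

(i) *The function $v(x,\cdot,\eta)$ is $L$-Lipschitz, the variance of $v(x,Tw+\zeta,\eta)$ is at most $S^2$ for $x,w\in X$, and $\zeta$ has a density such that*
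$$
\mathrm{KL}\big(\mathrm{law}(\zeta+u)\,\|\,\mathrm{law}(\zeta)\big)\le\|u\|^2/(2\sigma^2)\qquad(u\in\mathbb R^q). \tag{3.2}
$$
*A call requires one second stage value and its derivatives.*

(ii) *We have $\zeta\sim N(0,2\sigma^2I)$, the fourth central moment of $v(x,Tw+\zeta,\eta)$ is at most $S^4$ for $x,w\in X$, and $L\ge\sqrt2S/\sigma$. A call requires $2(q+1)$ second stage values and one value of $a$.*

*Proof.* Part (i). Let $P_w$ be the law of $\omega=(Tw+\zeta,\eta)$, and let $\tilde v=v$. Put $b=T^T\nabla_zv$ where this gradient exists and $b=0$ elsewhere. By Rademacher's theorem, the gradient exists $P_w$-almost surely for every $w$. Dominated convergence gives (c), and integration of (3.1) gives (b). Condition (d) follows from (3.2) by conditioning on $\eta$.

Part (ii). Let $Z_0,\dots,Z_{q+1}$ be standard normal vectors in $\mathbb R^q$, independent of each other and of $\eta$. Put $z_0=Tw+\sigma Z_0$, and let $P_w$ be the law of $\omega=(z_0,\eta,Z_1,\dots,Z_{q+1})$. Then (d) holds, and each pair $(z_0\pm\sigma Z_j,\eta)$ with $j\ge1$ has the law of $(Tw+\zeta,\eta)$. Evaluating $v$ and $a$ at $(x,z_0+\sigma Z_1,\eta)$ gives (a) and (b). For (c), we apply a Gaussian difference estimator [14] to half of the noise:

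$$
Y_j=\tfrac12\big[v(x,z_0+\sigma Z_j,\eta)-v(x,z_0-\sigma Z_j,\eta)\big],\qquad
b=\frac{T^T}{(q+1)\sigma}\sum_{j=1}^{q+1}Y_jZ_j .
$$

The likelihood ratio for shifting $\zeta$ by $Tu$ equals $1+\zeta^TTu/(2\sigma^2)$ up to an error $O(\|u\|^2)$ in $L^2$. Hence $\Theta(x,\cdot)$ is differentiable, with gradient
$$\mathbb E[v(x,Tw+\zeta,\eta)T^T\zeta]/(2\sigma^2).$$
Substitute $\zeta=\sigma(Z_0+Z_j)$. Since $Z_0$ and $Z_j$ are exchangeable and $Z_j$ is symmetric, this gradient equals $\mathbb E[Y_jT^TZ_j]/\sigma=\mathbb E_w[b]$.

Given $(z_0,\eta)$, the vectors $Y_jZ_j$ are independent and identically distributed (i.i.d.), and $\mathbb EY_j^4\le S^4$. The inequalities of Bessel and Cauchy–Schwarz therefore yield

$$
\sigma^2\mathbb E_w\|b\|^2\le\mathbb E\big\|\mathbb E[Y_1Z_1\mid z_0,\eta]\big\|^2+\frac{\mathbb E[Y_1^2\|Z_1\|^2]}{q+1}
\le S^2+\frac{S^2\sqrt{q(q+2)}}{q+1}\le2S^2 .\qquad∎
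$$

Condition (3.2) holds for $N(0,\sigma^2I)$ and for independent Laplace components of scale $\sigma$. By data processing, it survives the addition of any independent random vector.

In case (i), $\nabla_zv$ is the partial gradient of the Lagrangian of the regularized NLP whenever it exists and the linear independence constraint qualification holds at a global solution; compare [9, Proposition 4.4]. Case (ii) needs no constraint qualification. It uses nothing about the dependence of $v$ on $z$ beyond measurability and the moment bound, so it also covers mixed-integer recourse.

## 4. Global optimal solutions

We use projected stochastic approximation with two independent scenarios per step.

*Algorithm* A. Choose $x_1\in X$. For $k=1,\dots,N$, draw $\omega_k$ and $\omega_k'$ independently from $P_{x_k}$ and set

$$
x_{k+1}=\Pi_X\big(x_k-\gamma_k[a(x_k,\omega_k)+b(x_k,\omega_k')]\big).
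$$

Return $\hat x=x_I$, where $I$ is an independent random index in $\{1,\dots,N\}$.

**Theorem 4.1** (global optimality). *Let Assumption 3.1 hold, and let $x_1\in X$ be arbitrary.*

(i) *Let $0<\epsilon\le LD$. Take $N=\lceil16L^2D^2/\epsilon^2\rceil$, $\gamma_k=D/(2L\sqrt N)$, and $I$ uniform. Then*
$$
\mathrm{Prob}(\hat x\text{ is }\epsilon\text{-optimal})\ge\tfrac14e^{-23\Gamma},\qquad\Gamma:=\frac{L^2D^4}{\sigma^2\epsilon^2}.
$$

(ii) *Let $\mu>0$ and $\epsilon>0$. Take $N=\lceil16L^2/(\mu\epsilon)\rceil$, $\gamma_k=2/(\mu(k+1))$, and $\mathrm{Prob}(I=k)=2k/(N(N+1))$. Then*
$$
\mathrm{Prob}(\hat x\text{ is }\epsilon\text{-optimal})\ge\tfrac14(eN)^{-22\beta^2},\qquad\beta:=\frac L{\mu\sigma}.
$$

*Proof.* Fix a global minimizer $x^*$. Let $\mathbb P$ be the joint law of $I$ and all the scenarios. Define a second law $\mathbb P^*$ by keeping the recursion and the law of $I$, but drawing, independently given the past,

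$$
\omega_k\sim P_{x^*},\qquad\omega_k'\sim\int_0^1P_{x_k+s(x^*-x_k)}\,ds .
$$

Write $\mathbb E_k^*$ for the expectation under $\mathbb P^*$ given the scenarios before step $k$. Assumption 3.1(b), with $x'=w=x^*$, gives

$$
\mathbb E_k^*[a(x_k,\omega_k)]^T(x_k-x^*)\ge\Theta(x_k,x^*)-\Theta(x^*,x^*)+\tfrac\mu2\|x_k-x^*\|^2 .
$$

Assumption 3.1(c), integrated along the segment from $x_k$ to $x^*$, gives

$$
\mathbb E_k^*[b(x_k,\omega_k')]^T(x_k-x^*)=\Theta(x_k,x_k)-\Theta(x_k,x^*).
$$

The search direction $p_k=a(x_k,\omega_k)+b(x_k,\omega_k')$ therefore satisfies

$$
\mathbb E_k^*[p_k]^T(x_k-x^*)\ge\vartheta(x_k)-\vartheta(x^*)+\tfrac\mu2\|x_k-x^*\|^2,\qquad\mathbb E_k^*\|p_k\|^2\le4L^2. \tag{4.1}
$$

These are the inequalities on which the convex analysis of [12], [8] rests. Put $R_k=\mathbb E^*\|x_k-x^*\|^2$ and $\Delta_k=\mathbb E^*[\vartheta(x_k)]-\vartheta(x^*)\ge0$. Since $\Pi_X$ is nonexpansive,

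$$
R_{k+1}\le(1-\mu\gamma_k)R_k-2\gamma_k\Delta_k+4\gamma_k^2L^2. \tag{4.2}
$$

The chain rule, the convexity of relative entropy, and Assumption 3.1(d) give

$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\sum_{k=1}^N\Big(1+\int_0^1s^2ds\Big)\frac{R_k}{2\sigma^2}=\frac2{3\sigma^2}\sum_{k=1}^NR_k .
$$

We show below that $\mathbb E^*[\vartheta(\hat x)]-\vartheta(x^*)\le\epsilon/2$ in both cases. By Markov's inequality, $\hat x$ is then $\epsilon$-optimal with $\mathbb P^*$-probability at least $1/2$. Lemma 2.1 yields

$$
\mathbb P(\hat x\text{ is }\epsilon\text{-optimal})\ge\frac14\exp\Big(-\frac4{3\sigma^2}\sum_{k=1}^NR_k\Big). \tag{4.3}
$$

Part (i). Summing (4.2) with the constant step $\gamma$ gives

$$
\frac1N\sum_{k=1}^N\Delta_k\le\frac{D^2}{2\gamma N}+2\gamma L^2=\frac{2LD}{\sqrt N}\le\frac\epsilon2 .
$$

Moreover, $\sum_kR_k\le ND^2\le17L^2D^4/\epsilon^2$. Substitution in (4.3) proves the claim.

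Part (ii). Multiply (4.2) by $k(k+1)$ and sum to obtain

$$
k(k+1)R_{k+1}+\frac4\mu\sum_{j=1}^kj\Delta_j\le\frac{16kL^2}{\mu^2}.
$$

With $k=N$, this gives $\mathbb E^*[\vartheta(\hat x)]-\vartheta(x^*)\le8L^2/(\mu(N+1))\le\epsilon/2$. It also gives $R_k\le16L^2/(\mu^2k)$ for $k\ge2$. The same bound holds for $k=1$, because (4.1) implies $\frac\mu2\|x_1-x^*\|\le2L$. Hence $\sum_kR_k\le16(L/\mu)^2\log(eN)$, and (4.3) completes the proof. ∎

**Corollary 4.2.** *In either case of Theorem 4.1, let $\phi$ be the stated lower bound and $M=\lceil3/\phi\rceil$. A $2\epsilon$-optimal point is found with probability at least $3/4$ using*
$$O\big(MN+M(1+S^2/\epsilon^2)\log(2M)\big)$$
*oracle calls and projections. If $\mu>0$ and $L,S,\mu,\sigma$ are fixed, this is polynomial in $1/\epsilon$, uniformly in all dimensions and in $D$.*

*Proof.* All of $M$ independent runs fail with probability at most $e^{-3}<0.05$. Apply Lemma 2.2 to their outputs, using Assumption 3.1(a). ∎

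## 5. Stationary points

For separable costs a different algorithm gives a nearly exact exponent and reaches all stationary points, including the unstable ones.

*Assumption* 5.1. We have $v(x,z,\eta)=c(x)+v_0(z,\eta)$, where $c:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $\mu>0$. Parts (a), (c), and (d) of Assumption 3.1 hold for $v_0$, with maps $\tilde v(\omega)$ and $b(\omega)$ that do not depend on $x$.

Proposition 3.2, applied to $v_0$, provides such maps. No bound on the subgradients of $c$ is needed. Put $Q(w)=\mathbb E[v_0(Tw+\zeta,\eta)]$, so that $\vartheta=c+Q$. Fix $V>0$ and define $d$ by

$$
\mathbb E_w\|b-\nabla Q(w)\|^2\le V\quad(w\in X),\qquad d:=\frac V{\mu^2\sigma^2}.
$$

The choice $V=L^2$ is always admissible. The basic subproblem is the convex program

$$
\pi(p):=\operatorname*{argmin}_{x\in X}\ \{c(x)+p^Tx\}.
$$

The map $\pi$ is Lipschitz with constant $1/\mu$. The set of stationary points is

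$$
X_{\rm sta}:=\{x\in X:0\in\partial c(x)+\nabla Q(x)+\mathcal N_X(x)\}=\{x\in X:x=\pi(\nabla Q(x))\},
$$

and it contains all local minimizers. We fix $x_1\in X$ and a number $\rho$ such that $\|\bar x-x_1\|\le\rho\sigma$ for all $\bar x\in X_{\rm sta}$. One may take $\rho=D/\sigma$, or else $x_1=\pi(0)$ and $\rho=L/(\mu\sigma)$.

**Lemma 5.2.** *Let Assumption 5.1 hold. Then $\nabla Q$ is Lipschitz on $X$ with constant $\mu\sqrt{2d}$. For $\bar x\in X_{\rm sta}$ and $p\in\mathbb R^n$,*

$$
\vartheta(\pi(p))-\vartheta(\bar x)\le\frac{1+\sqrt d}\mu\,\|p-\nabla Q(\bar x)\|^2 .
$$

*Proof.* Let $u=\nabla Q(w')-\nabla Q(w)$, and let $\bar u$ be the midpoint of these two gradients. Then

$$
u=\int(b-\bar u)\big(\sqrt{dP_{w'}}+\sqrt{dP_w}\big)\big(\sqrt{dP_{w'}}-\sqrt{dP_w}\big).
$$

Under each of the two measures, $\|b-\bar u\|^2$ has mean at most $V+\|u\|^2/4$. The Cauchy–Schwarz inequality and (2.1) give

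$$
\|u\|^2\le(4V+\|u\|^2)\,\frac{\|w'-w\|^2}{2\sigma^2}.
$$

Applying this on increasingly fine subdivisions of a segment gives the Lipschitz constant $\sqrt{2V}/\sigma=\mu\sqrt{2d}$.

Now let $x=\pi(p)$ and $\bar p=\nabla Q(\bar x)$. By the definition of $\pi$, we have $c(x)-c(\bar x)\le-p^T(x-\bar x)$. Hence

$$
\vartheta(x)-\vartheta(\bar x)\le(\bar p-p)^T(x-\bar x)+\mu\sqrt{d/2}\,\|x-\bar x\|^2 ,
$$

and it remains to use $\|x-\bar x\|\le\|p-\bar p\|/\mu$. ∎

In particular, $\vartheta$ is convex when $d\le1/2$. The results below hold for every $d$. They concern regularized dual averaging [24] with infrequent updates.

*Algorithm* B. Fix $N\ge1$ and $\alpha\in(0,1/2]$. Define update times by $k_1=1$ and $k_{j+1}=\min\{N,\lfloor(1+\alpha)k_j\rfloor+1\}$. For $k=1,\dots,N$, draw $\omega_k$ from $P_{x_k}$ and put
$$\bar b_k=\frac1k\sum_{i=1}^kb(\omega_i).$$
Set $x_{k+1}=\pi(\bar b_k)$ if $k$ is an update time, and $x_{k+1}=x_k$ otherwise. Return $\hat x=x_{N+1}$.

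A run solves at most $2+\log N/\log(1+\alpha)$ convex programs. Put

$$
r_N=\sigma\sqrt{\frac d{\alpha N}},\qquad
\phi_N=\tfrac14\,e^{-\rho^2}(eN)^{-\frac{1+\alpha}{1-\alpha}\cdot\frac d2}.
$$

**Theorem 5.3** (approximation of all stationary points). *Let Assumption 5.1 hold.*

(i) *For every $\bar x\in X_{\rm sta}$, with probability at least $\phi_N$ the output of Algorithm* B *satisfies*
$$
\|\hat x-\bar x\|\le r_N\quad\text{and}\quad\vartheta(\hat x)\le\vartheta(\bar x)+(1+\sqrt d)\mu r_N^2. \tag{5.1}
$$

(ii) *The set $X_{\rm sta}$ is covered by at most $1/\phi_N$ balls of radius $2r_N$. Its upper box dimension is at most $d$.*

(iii) *With probability at least $3/4$, every point of $X_{\rm sta}$ lies within $3r_N$ of one of the outputs of $\lceil\phi_N^{-1}\log(4/\phi_N)\rceil$ independent runs.*

*Proof.* Part (i). Let $\mathbb P$ be the law of $(\omega_1,\dots,\omega_N)$, and let $\mathbb P^*$ be the law under which these scenarios are i.i.d. with distribution $P_{\bar x}$. Then $\mathbb E^*\|\bar b_k-\nabla Q(\bar x)\|^2\le V/k$. The last update time not exceeding $k$ is at least $k/(1+\alpha)$. Since $\bar x=\pi(\nabla Q(\bar x))$, it follows that

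$$
\mathbb E^*\|x_{k+1}-\bar x\|^2\le\frac{(1+\alpha)V}{\mu^2k}.
$$

Consequently,

$$
\sum_{k=1}^N\frac{\mathbb E^*\|x_k-\bar x\|^2}{2\sigma^2}\le K_N:=\frac{\rho^2}2+\frac{(1+\alpha)d}2\log(eN). \tag{5.2}
$$

By the chain rule, $\mathrm{KL}(\mathbb P^*\|\mathbb P)\le K_N$. The event

$$
A=\big\{\|\bar b_N-\nabla Q(\bar x)\|^2\le V/(\alpha N)\big\} \tag{5.3}
$$

has $\mathbb P^*(A)\ge1-\alpha$, and it implies (5.1) by the Lipschitz property of $\pi$ and Lemma 5.2. Lemma 2.1 gives $\mathbb P(A)\ge(2e^{K_N})^{-1/(1-\alpha)}\ge\phi_N$.

Part (ii). Consider stationary points at mutual distances greater than $2r_N$. The corresponding events (5.1) are disjoint, so there are at most $1/\phi_N$ such points. A maximal family gives the cover. Since $r_N$ is proportional to $N^{-1/2}$, the upper box dimension is at most $d(1+\alpha)/(1-\alpha)$. Let $\alpha\downarrow0$.

Part (iii). For each center of this cover, the probability that no output lies within $r_N$ of it is at most $\phi_N/4$. A union bound finishes the proof. ∎

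The list in (iii) may also contain points that are not stationary.

## 6. Approximation from a single sample

Each restart of Algorithm B solves new second stage problems, and these are usually the expensive part of the computation. We now show that, for Gaussian noise, all restarts can share one sample. As in SAA, the scenarios are drawn in advance. Unlike in SAA, each is processed only once, at the point $x_1$.

Call the oracle *Gaussian* if $\omega=(z,\omega')$, where $\omega'$ includes $\eta$ and has a law independent of $w$, and the conditional law of $z$ under $P_w$ is $N(Tw,\sigma^2I)$. This holds in Proposition 3.2(ii), and in Proposition 3.2(i) when $\zeta\sim N(0,\sigma^2I)$. The likelihood ratio is then

$$
\ell_w(\omega):=\frac{dP_w}{dP_{x_1}}(\omega)=\exp\frac{\|z-Tx_1\|^2-\|z-Tw\|^2}{2\sigma^2},
$$

and

$$
\mathbb E_{x_1}[\ell_w^{\,j}]\le\exp\frac{j(j-1)\|w-x_1\|^2}{2\sigma^2}\qquad(j\ge1). \tag{6.1}
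$$

Reusing a sample through likelihood ratios is classical [19]. The planted index in the proof below is a device also used in the analysis of the likelihood encoder [22].

**Theorem 6.1.** *Let Assumption 5.1 hold with a Gaussian oracle, and let $\tilde v$ have fourth central moment at most $S^4$ under $P_{x_1}$. For every $\delta>0$ there is a constant $C$, depending only on $\delta$, $d$, $\rho$, and $S/(\mu\sigma^2)$, with the following property. Whenever $\kappa:=\mu\sigma^2/\epsilon\ge2$, an $\epsilon$-optimal point of (1.1) can be found with probability at least $3/4$ using at most*

(i) *$C\kappa^2\log\kappa$ oracle calls, all independent and drawn from $P_{x_1}$;*

(ii) *$C\kappa^{d/2+\delta}$ evaluations of $\pi$ and $c$;*

(iii) *$C\kappa^{d/2+2+\delta}$ likelihood ratios and vector operations.*

*Proof.* Choose $\theta\in(0,1/6]$ so small that

$$
\frac{1+\theta^2}{(1-\theta)(1-3\theta)}\cdot\frac d2\le\frac{d+\delta}2 ,
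$$

and set

$$
\alpha=\theta^2,\qquad N=\lceil2(1+\sqrt d)d\kappa/\alpha\rceil,\qquad J=\lceil Ne^{\rho^2}/\theta^2\rceil .
$$

Then $(1+\sqrt d)\mu r_N^2\le\epsilon/2$ and $r_N\le\sigma$. Let $\bar x$ be a global minimizer, and let $A$ be the event (5.3).

First, we define the resampled algorithm. A *table* $W=(\omega_{kj})$ is an $N\times J$ array of independent draws from $P_{x_1}$. Denote its law by $\Lambda$. For $w\in X$, let $\nu_k(w)$ be the distribution on $\{1,\dots,J\}$ with weights proportional to $\ell_w(\omega_{kj})$. A *run on $W$* is Algorithm B with $\omega_k=\omega_{kI_k}$, where $I_k$ is drawn from $\nu_k(x_k)$. Let $\mathbb P_W$ be the law of $(I_1,\dots,I_N)$ for the given table.

Second, we construct a comparison law. Let $U_w$ be the following law of a row and an index: the index is uniform, the entry at that index has law $P_w$, and the other entries have law $P_{x_1}$, independently. Under $U_w$, the row has density $J^{-1}\sum_j\ell_w(\omega_{kj})$ with respect to $P_{x_1}^J$, and the conditional law of the index given the row is $\nu_k(w)$. Conditioning on the index shows that $\mathrm{KL}(U_{\bar x}\|U_w)=\mathrm{KL}(P_{\bar x}\|P_w)$. Conditioning on the row instead, we obtain from the chain rule

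$$
\mathbb E_{U_{\bar x}}\big[\mathrm{KL}(\nu_k(\bar x)\|\nu_k(w))\big]\le\frac{\|w-\bar x\|^2}{2\sigma^2}. \tag{6.2}
$$

Let $\mathbb P^*$ make the $N$ pairs of a row and its index i.i.d. with law $U_{\bar x}$. Denote the marginal law of the table by $\Lambda^*$ and the conditional law of the indices by $\mathbb P_W^*$. Under $\mathbb P^*$ the selected entries are i.i.d. with law $P_{\bar x}$, so (5.2) holds and $\mathbb P^*(A^c)\le\theta^2$. Moreover, $x_k$ is independent of row $k$. The chain rule and (6.2) therefore give

$$
\mathbb E^*\big[\mathrm{KL}(\mathbb P_W^*\|\mathbb P_W)\big]\le K_N,\qquad\mathbb E^*\big[\mathbb P_W^*(A^c)\big]\le\theta^2 .
$$

Third, we transfer these bounds to the true law of the table. Call $W$ *good* if

$$
\mathrm{KL}(\mathbb P_W^*\|\mathbb P_W)\le\frac{K_N}{1-3\theta}\quad\text{and}\quad\mathbb P_W^*(A^c)\le\theta .
$$

By Markov's inequality, good tables have $\Lambda^*$-probability at least $3\theta-\theta=2\theta$. By (2.1), (6.1), and the formula for the density of a row,
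$$\mathrm{KL}(\Lambda^*\|\Lambda)\le Ne^{\rho^2}/J\le\theta^2 .$$
The first inequality in (2.1) now shows that good tables have $\Lambda$-probability at least $\theta$. For a good table, Lemma 2.1 gives

$$
\mathbb P_W(A)\ge\phi:=\big(2e^{K_N/(1-3\theta)}\big)^{-1/(1-\theta)},\qquad1/\phi=O(\kappa^{(d+\delta)/2}).
$$

Draw $\lceil3/\theta\rceil$ independent tables and make $\lceil3/\phi\rceil$ independent runs on each. With probability at least $1-2e^{-3}>0.9$, some output is $\epsilon/2$-optimal and lies within $(\rho+1)\sigma$ of $x_1$. The tables use $O(NJ)=O(\kappa^2)$ oracle calls. Each run uses $O(\log\kappa)$ evaluations of $\pi$ and $O(\kappa^2)$ other operations.

Finally, we select an output. Discard those farther than $(\rho+1)\sigma$ from $x_1$, and return $x_1$ if none remains. For a remaining output $x$ and fresh independent draws $\omega,\bar\omega$ from $P_{x_1}$, the variable

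$$
c(x)+\big(\tilde v(\omega)-\tilde v(\bar\omega)\big)\ell_x(\omega)
$$

has mean $\vartheta(x)-Q(x_1)$. By the Cauchy–Schwarz inequality and (6.1) with $j=4$, its variance is at most $4S^2e^{3(\rho+1)^2}$. Apply Lemma 2.2 with accuracy $\epsilon/2$, using the same draws for all outputs. This takes $O(\kappa^2\log\kappa)$ further oracle calls, and the selected point is $\epsilon$-optimal with probability at least $0.8$. The remaining logarithmic factors are absorbed by $\kappa^{\delta/2}$. ∎

The following special case requires nothing of the second stage except a bound on its value.

**Corollary 6.2.** *Let $v=c(x)+v_0(z,\eta)$, where $c$ is strongly convex with modulus $\mu>0$ and $v_0$ is a Borel function with values in an interval of length $S>0$. Let $\zeta\sim N(0,2\sigma^2I)$, $d=2S^2/(\mu\sigma^2)^2$, $\delta>0$, and $\kappa=\mu\sigma^2/\epsilon\ge2$. Then $Cq\kappa^2\log\kappa$ second stage values and $C\kappa^{d/2+\delta}$ convex programs suffice to find an $\epsilon$-optimal point with probability at least $3/4$. The constant $C$ depends only on $d$ and $\delta$.*

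*Proof.* Apply Proposition 3.2(ii) to $v_0$ with $L=\sqrt2S/\sigma$. Then use Theorem 6.1 with $V=L^2$, $x_1=\pi(0)$, and $\rho=\sqrt d$. ∎

## 7. Lower bounds

We close by showing that the exponents above cannot be improved substantially. The argument hides a small bump in the objective, in the manner of [13].

Let $X$ be the ball of radius $D/2$ about the origin of $\mathbb R^n$. Let $T=I$, $\zeta\sim N(0,\sigma^2I)$, and $\lambda>0$. Consider the second stage problem

$$
\min_{y\in\mathbb R^{2n}}\ c(x)-\tfrac\lambda2\|y\|^2\quad\text{s.t.}\quad0\le y\perp y-(z,-z)\ge0. \tag{7.1}
$$

Its only feasible point consists of the positive and negative parts of $z$, so $v=c(x)-\frac\lambda2\|z\|^2$. With $\omega=z$, $a=\nabla c(x)$, and $b=-\lambda z$, the oracle is Gaussian, and

$$
\vartheta(x)=c(x)-\tfrac\lambda2\|x\|^2-\tfrac\lambda2n\sigma^2,\qquad
V=\lambda^2n\sigma^2,\qquad
\mathbb E_w\|b\|^2\le\lambda^2\big(\tfrac{D^2}4+n\sigma^2\big). \tag{7.2}
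$$

The central moments of $v$ do not depend on $c$, and its variance is at most $\sigma^2\mathbb E_w\|b\|^2$.

The choice $\lambda=\mu$ and $c=\frac\mu2\|\cdot\|^2$ gives $d=n$ and $X_{\rm sta}=X$. Thus the dimension bound in Theorem 5.3(ii) is attained for every positive integer $d$.

A *black-box method* may be randomized and may know all the data except $c$. One *query* returns either the germ of $c$ at a chosen point, or $\pi(p)$ and $c(\pi(p))$ for a chosen $p$ (the latter when $\mu>0$). An oracle call for (7.1) reveals no more than one query does.

**Theorem 7.1.** *Suppose that a black-box method makes at most $k$ queries and returns an $\epsilon$-optimal point with probability at least $3/4$ on every instance of one of the following classes.*

(i) *The class consists of the problems (7.1) satisfying Assumption 3.1 with $\mu=0$, given $L,D,\sigma$, and $S=\sigma L$. If $\epsilon\le2^{-10}LD$, then*
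$$k\ge\tfrac34\,2^{\lfloor2^{-21}\Gamma\rfloor}-1 .$$

(ii) *The class consists of the problems (7.1) with $c$ strongly convex with modulus $\mu>0$, where $d>1$, $n=\lceil d\rceil-1$, and $\lambda=\mu\sqrt{d/n}$. These satisfy the assumptions of Theorem 6.1 with this $d$, with $\rho=D/\sigma$, and with $S$ independent of $c$ and $\epsilon$. In this case*
$$
k\ge\frac34\Big(\frac{(\lambda-\mu)D^2}{256\,\epsilon}\Big)^{(\lceil d\rceil-1)/2}-1 .
$$

*Proof.* Let $\lambda>\mu\ge0$ and $r=4\sqrt{\epsilon/(\lambda-\mu)}$. Choose a maximal family $x^1,\dots,x^M\in X$ with mutual distances greater than $2r$. Comparing volumes gives $M\ge(D/(4r))^n$. The closed balls $B_i$ of radius $r$ about these points are disjoint.

The function $\chi(u)=(1-\|u\|^2)_+^2$ has a Lipschitz gradient, with $\|\nabla\chi\|\le2$ and $\nabla^2\chi\preceq8I$ almost everywhere. Put

$$
c_0(x)=\tfrac\lambda2\|x\|^2,\qquad c_i(x)=c_0(x)-2\epsilon\,\chi\big((x-x^i)/r\big).
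$$

Each $c_i$ is convex with modulus $\lambda-16\epsilon/r^2=\mu$. By (7.2), every $\epsilon$-optimal point of instance $i$ lies in $B_i$.

The answer to a query for $c_i$ differs from the answer for $c_0$ for at most one $i$. This is clear for germs. If the minimizer of $c_0(x)+p^Tx$ over $X$ lies outside $B_i$, then it is a local minimizer of $c_i(x)+p^Tx$, and hence the global one.

Fix the random seed and run the method on $c_0$, stopping it after $k$ queries. For all but at most $k$ indices $i$, the run on $c_i$ is identical, and its output lies in at most one ball $B_i$. So the method succeeds on at most $k+1$ of the instances. Averaging over the seed gives

$$
k+1\ge\tfrac34M\ge\tfrac34\big(D/(4r)\big)^n. \tag{7.3}
$$

Part (i). Take $\lambda=2^{10}\epsilon/D^2$, so that $r=D/8$ and $\lambda D\le L$. Let
$$n=\lfloor L^2/(2\lambda^2\sigma^2)\rfloor=\lfloor2^{-21}\Gamma\rfloor .$$
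There is nothing to prove if $n=0$. Otherwise, $\|\nabla c_i\|\le\lambda D/2+4\epsilon/r\le L$ on $X$, and $\mathbb E_w\|b\|^2\le L^2$ by (7.2). The instances therefore belong to the class, and (7.3) gives the claim.

Part (ii). Here $\lambda>\mu$, and $V=d\mu^2\sigma^2$ by (7.2). Substitute the value of $r$ in (7.3). ∎

With $D=\sigma$ and $\epsilon$ small, the instances used in part (ii) satisfy Assumption 3.1 with $\beta^2=2d$. Hence, for large $\beta$, the exponent in Theorem 4.1(ii) must also be of order $\beta^2$.

*Remark* 7.2. The difficulty is not an artifact of hiding $c$. Take a graph with $n$ vertices and maximum degree three, and let $X=[-1,1]^n$, $T=I$, and $\zeta\sim N(0,I)$. For each ordered pair of adjacent vertices impose $0\le y_{ij}\perp y_{ij}-z_i+z_j\ge0$, and let $f=-\sum y_{ij}$. Then

$$
\vartheta(x)=-\sum_{\text{edges }\{i,j\}}\psi(x_i-x_j),\qquad\psi(s)=\mathbb E|s+\zeta_1-\zeta_2| .
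$$

This function is concave, so unbiased random rounding to a vertex of $X$ does not increase it in expectation. At a vertex it equals a constant minus $\psi(2)-\psi(0)>0$ times the size of the corresponding cut. Approximating the maximum cut in such graphs within a sufficiently small constant multiple of $n$ is NP-hard [1]. Here $L=3\sqrt n$, $D=2\sqrt n$, and $\epsilon$ is proportional to $n$, so $\Gamma=O(n)$. Thus, even for explicit linear data, no running time polynomial in $\Gamma$ and the input size is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
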